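# Merging of Summing Units in Pi-Sigma Neural Networks with Smoothing Elastic Net Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract:** A summing unit of a pi-sigma neural network cannot be pruned by sending its weights to zero, because the whole product then vanishes. Units can, however, merge. This paper asks how many different summing units survive regularized training, and whether smoothing the elastic net changes the answer. With weight decay, the number at any stationary point is at most the number of linear dichotomies of the inputs, and this bound is attained. For the elastic net with a convex piecewise polynomial smoothing, every training set admits a bound independent of the width if and only if every piece has degree at most two. In particular, for the usual quartic smoothing there is one fixed training set on which every sufficiently wide network has non-isolated local minima with no two units proportional. The batch gradient method reaches such minima from an open set of initial weights. A bound is recovered for almost all inputs, and for all inputs if the quartic is replaced by $\sqrt{t^2+\gamma^2}$.

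**Keywords:** Pi-sigma neural networks, Smoothing elastic net regularization, Grouping effect, Pruning, Hyperplane arrangements

## 1. Introduction

A pi-sigma neural network (PSNN) [2] multiplies the outputs of $n$ linear summing units and applies an activation function to the product. Mohamed [1] trains it by the batch gradient method with smoothing elastic net regularization (BGSENR), in which the absolute value is replaced near zero by a quartic polynomial. The motivation is pruning, together with the tendency of the elastic net to give correlated features similar weights [3].

In a PSNN it is natural to look for a grouping effect among the summing units themselves, since equal units can be stored as one linear form and an exponent. We therefore ask whether the number of different units stays bounded when the training set is fixed and $n$ grows. The answer depends on the algebraic form of the smoothing function, however small the smoothing parameter is.

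The closest results that we know concern networks that add their hidden units. Tansley and Cartis [4, Proposition 3.4] observe that all neurons of a stationary two-layer network with weight decay are critical points of one function. They deduce a non-explicit bound independent of the width, assuming that these critical points are nondegenerate. Del Grande, Brune and Carioni [5] bound the number of neurons in minimizers for infinitely wide shallow networks by counting cells of a hyperplane arrangement. Our bounds hold at all stationary points, are explicit, and need no nondegeneracy. We also determine exactly which piecewise polynomial penalties admit a bound on every training set.

For a PSNN the common function is a penalty minus a weighted sum of logarithms of linear forms. For positive weights, critical points of functions of this kind are known to correspond to chambers of an arrangement [6–9]. Training produces weights of both signs. When there is no penalty term, such weights can give critical sets of positive dimension [10]. Our main construction gives a curve of local minimizers in the presence of a prescribed strongly convex penalty.

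Section 2 fixes the notation. Section 3 states the results, and Section 4 applies them to examples. Section 5 contains the proofs, and Section 6 concludes.

## 2. BGSENR and Distinct Summing Units

Let $X=(x^1,\dots,x^L)$ be nonzero inputs in $\mathbb R^p$, with targets $O^l\in\mathbb R$. For weights $w=(w_1,\dots,w_n)$ with $w_j\in\mathbb R^p$, put $\Theta^l=\prod_j(w_j\cdot x^l)$. The error function of [1, Equation (6)] is

$$E(w)=\frac12\sum_{l=1}^L\big(O^l-g(\Theta^l)\big)^2+\sum_{j=1}^nR(w_j),\tag{1}$$

where

$$R(v)=\sum_{i=1}^p r(v_i),\qquad r(t)=\lambda_1t^2+\lambda_2f(t).$$

Weight decay is the case $f=0$, and the elastic net is the case $f=|t|$. BGSENR uses

$$f(t)=\begin{cases}|t|,&|t|\ge\gamma,\\[2pt] -\dfrac{t^4}{8\gamma^3}+\dfrac{3t^2}{4\gamma}+\dfrac{3\gamma}{8},&|t|<\gamma,\end{cases}\tag{2}$$

and the iteration

$$w^{\nu+1}=w^\nu-\eta\nabla E(w^\nu).\tag{3}$$

When $f$ has corners, stationarity is understood with the convex subdifferential $\partial R$.

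Let $K(w)$ be the number of different vectors among $w_1,\dots,w_n$, with $v$ and $-v$ identified.

The *chambers* of $X$ are the components of the set where all $v\cdot x^l$ are nonzero. They occur in opposite pairs, and $N(X)$ denotes the number of pairs. This is the number of linear dichotomies of the inputs, up to exchanging the two classes. By [11],

$$N(X)\le\sum_{k=0}^{p-1}\binom{L-1}{k},$$

with equality for inputs in general position. Finally, put

$$c_l=\big(O^l-g(\Theta^l)\big)\,g'(\Theta^l)\,\Theta^l.\tag{4}$$

## 3. Main Results

The first assumption is in force throughout. The second is used where stated.

**Assumption 1.** *The function $g$ is twice continuously differentiable, $g'$ never vanishes, $\lambda_1,\lambda_2>0$, and $f$ is even and convex.*

**Assumption 2.** *The function $f$ consists of finitely many polynomial pieces. We write $s$ for the number of pieces plus the number of corners, and $d\ge2$ for the largest degree of a piece of $r$.*

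**Theorem 1.** *Let $w$ be a stationary point of (1), for any width and any targets.*

I. *If Assumption 2 holds with $d=2$, then $K(w)\le s^pN(X)$. In particular, $K(w)\le N(X)$ for weight decay.*

II. *If Assumption 2 holds and $X$ lies outside a proper algebraic subset of $\mathbb R^{pL}$ depending only on $r,p,L$, then $K(w)\le s^p(L+d)^p+L$.*

III. *If $f(t)=\sqrt{t^2+\gamma^2}$ with $\gamma>0$, then $K(w)\le(2L+4)^p+L$.*

IV. *If all $c_l\ge0$, then $K(w)\le N(X)$.*

*Furthermore, the value $N(X)$ is always attained:*

V. *For every $X$ and $n\ge N(X)$, after repeating each input sufficiently often, there are targets for which (1) has a strict local minimum with $K=N(X)$.*

The next theorem is the main result.

**Theorem 2.** *Let Assumption 2 hold with $d\ge3$. There are a dimension $p$, a training set of $L$ samples and an integer $n_0$ such that the following statements hold for every $n\ge n_0$.*

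I. *The function $E$ has a local minimum $w^*$ in which no two units are proportional. Thus $K(w^*)=n$.*

II. *The point $w^*$ lies on a manifold of such local minima of dimension at least $n-L$.*

III. *For all sufficiently small $\eta>0$ and all $w^0$ in a neighbourhood of $w^*$, iteration (3) converges to one of these minima.*

Theorem 1(I) and Theorem 2(I) together give the classification.

**Corollary 1.** *Under Assumption 2 the following are equivalent:*

1. *On every training set, $K$ is bounded over the stationary points of all widths.*
2. *On every training set, $K$ is bounded over the local minima of all widths.*
3. *Every piece of $f$ has degree at most two.*

**Remark 1.** Theorem 2 applies to (2) for all $\lambda_1,\lambda_2,\gamma>0$. It also applies to every even convex $C^2$ spline that equals $|t|$ for large $|t|$, because a piecewise quadratic $C^2$ function is a single polynomial. For $n>L$, the finiteness of the stationary set assumed in [1, Proposition 4] fails on every compact neighbourhood of $w^*$.

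## 4. Examples

These examples are consequences of the theorems and involve no simulation.

### 4.1. Example 1

Take the sixteen inputs of the 4-bit parity problem, with a constant input appended. There are 1882 threshold functions of four variables [12], so $N(X)=941$. With weight decay, a stationary network of any width has at most 941 different units.

Now let $g=\tanh$ and $O^l=\pm1$. Then $c_l>0$ exactly when sample $l$ is classified correctly. By Theorem 1(IV), the bound 941 also holds for the smoothing (2) at every stationary point that solves the problem.

### 4.2. Example 2

Table 1 compares five penalties. The Huber smoothing replaces $|t|$ by $t^2/(2\gamma)+\gamma/2$ on $[-\gamma,\gamma]$.

**Table 1.** Bounds on $K$ valid for all training sets and all widths.

| Function $f$ | Smoothness | Bound |
|---|---|---|
| $0$ | $C^\infty$ | $N(X)$, attained |
| $\lvert t\rvert$ | $C^0$ | $3^pN(X)$ |
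| Huber | $C^1$ | $3^pN(X)$ |
| Quartic (2) | $C^2$ | none exists |
| $\sqrt{t^2+\gamma^2}$ | $C^\infty$ | $(2L+4)^p+L$ |

For fixed $p$, the order $L^{p-1}$ in the first three rows is optimal by Theorem 1(V).

## 5. Proofs

The dot product is extended bilinearly to complex vectors. We use two standard facts.

- Projections of complex constructible sets are constructible (Chevalley). In particular, a bounded constructible set is finite.
- A square polynomial system has at most as many isolated solutions as the product of its degrees (Bézout).

For given vectors $x^l$ and numbers $c_l$, write

$$\Phi(v)=R(v)-\sum_lc_l\log|v\cdot x^l|.\tag{5}$$

### 5.1. Proof of Theorem 1

**Lemma 1.** *Let $w$ be stationary and $S=\{l:\Theta^l\ne0\}$. Let $X_S$ consist of the inputs indexed by $S$, and let $b$ be the number of different lines $\mathbb Rx^l$ with $l\notin S$. If $S=\emptyset$, then $K(w)\le b\le N(X)$. Otherwise $N(X_S)+b\le N(X)$, and $K(w)$ is at most $b$ plus half the number of solutions of*

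$$\sum_{l\in S}\frac{c_lx^l}{v\cdot x^l}\in\partial R(v),\qquad v\cdot x^l\ne0\quad(l\in S).\tag{6}$$

**Proof.** Call a unit *exceptional* if it is the only unit orthogonal to some input. There are at most $b$ such units. A sample outside $S$ contributes nothing to the gradient with respect to any other unit. So every other unit solves (6).

If $S\ne\emptyset$, the solutions occur in pairs $\pm v$. If $S=\emptyset$, a unit that is not exceptional is zero. The data gradient of all remaining units then vanishes, so $w=0$ and $K(w)=1\le b$.

Finally, each new line of inputs creates at least one new pair of chambers. ∎

Under Assumption 2, assign to each coordinate of a solution of (6) either a corner at which it lies or a piece on which it lies. There are at most $s^p$ such *patterns*. Fix one, and let $J$ be the set of coordinates assigned to pieces. The other coordinates are then fixed real numbers, and

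$$P_i(v_i)=\sum_{l\in S}\frac{c_lx_i^l}{v\cdot x^l}\qquad(i\in J),\tag{7}$$

where $P_i$ is the derivative of the assigned piece of $r$. No $P_i$ is constant, because $\lambda_1>0$. We regard (7) as a system for $v_J\in\mathbb C^J$ with nonzero denominators.

**Lemma 2.** *Let $S\neq\emptyset$ and $c\in\mathbb C^S$.*

(a) *If all $P_i$ have degree one, then (7) has at most $2N(X_S)$ solutions.*

(b) *For $X$ outside a proper algebraic set independent of $c$, (7) has at most $(L+d)^p$ solutions.*

**Proof.** We may assume $J\neq\emptyset$. Suppose that there are infinitely many solutions. Then they are unbounded, so along some sequence of solutions

$$\|v_J\|\to\infty,\qquad \frac{v_J}{\|v_J\|}\to u,\qquad \frac{(P_i(v_i))_{i\in J}}{\|(P_i(v_i))_{i\in J}\|}\to y.$$

Let $W$ be the complex span of those $x_J^l$, $l\in S$, with $u\cdot x_J^l=0$. All other terms on the right of (7) tend to zero. Since the inputs are real,

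$$y\in W,\qquad u\cdot W=\bar u\cdot W=0.\tag{8}$$

(a) Write $P_i(t)=a_it+b_i$ with $a_i>0$. Then $y$ is a positive multiple of $(a_iu_i)$, so $\bar u\cdot y>0$. This contradicts (8). Hence the solution set is finite for every $c$.

For positive $c$ we use the known argument (cf. [7, 9]). Taking imaginary parts in (7) and pairing with $\operatorname{Im}v$ gives

$$\sum_{i\in J}a_i(\operatorname{Im}v_i)^2=-\sum_{l\in S}c_l\frac{(x^l\cdot\operatorname{Im}v)^2}{|v\cdot x^l|^2}.$$

Thus every solution is real. Within one chamber, (7) is the critical point equation of a strictly convex function on a convex set. So there are at most $2N(X_S)$ solutions.

The set of $c\in\mathbb C^S$ with more solutions is constructible. It is also open, because an isolated zero of a square holomorphic system persists under perturbation. If it were nonempty, it would contain the complement of a hypersurface, and hence a positive vector. It is therefore empty.

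(b) Put $q=|J|$. Let $A$ and $B$ be the supports of $u$ and $y$, and let $a_i$ be the leading coefficient of $P_i$. Comparing growth rates shows that all $P_i$ with $i\in A\cap B$ have one degree $e$, and that $y_i=\kappa a_iu_i^e$ on $A\cap B$ for a common $\kappa\ne0$.

We count the possible projective pairs $([u],[y])$ with given supports.

- If $A\cap B=\emptyset$, they form a family of dimension at most $|A|+|B|-2$.
- Otherwise (8) gives $\sum_{A\cap B}a_iu_i^{e+1}=0$. This leaves at most $|A|-2$ parameters for $[u]$, and then $|B\setminus A|$ for $[y]$.

In both cases the dimension is at most $q-2$, and the family depends only on the pattern and the supports.

Let $k=\dim W$, so that $1\le k\le q-1$. The $k$-dimensional subspaces with $y\in W\subset u^\perp$ form a family of dimension

$$(k-1)(q-k-1)=k(q-k)-(q-1).$$

Hence $W$ lies in a fixed proper subvariety of the Grassmannian. But $W$ is spanned by $k$ of the vectors $x^l_J$, and there are finitely many ways to choose them. This confines $X$ to a proper algebraic set.

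For all other $X$ the solution set is finite. Clearing denominators in (7) gives equations of degree less than $L+d$, and Bézout's bound applies. ∎

**Lemma 3.** *Let inputs $x^l$, real numbers $c_l$ and nonzero real numbers $\theta_l$ be given. Use each input $M$ times, with target*

$$O^l=g(\theta_l)+\frac{c_l}{M\theta_lg'(\theta_l)}.$$

*If $M$ is large enough, then for every $n$, wherever all $\Theta^l\ne0$,*

$$E(w)=\sum_j\Phi(w_j)+\sum_l\varphi_l(\Theta^l),\qquad\varphi_l'(\theta_l)=0,\quad\varphi_l''(\theta_l)>0.\tag{9}$$

**Proof.** Take $\varphi_l(\theta)=\frac M2(O^l-g(\theta))^2+c_l\log|\theta|$. The logarithms in (9) cancel. The choice of $O^l$ gives $\varphi_l'(\theta_l)=0$ and $\varphi_l''(\theta_l)=Mg'(\theta_l)^2+O(1)$. ∎

**Proof of (I) and (II) of Theorem 1.** For all the upper bounds, Lemma 1 lets us assume $S\ne\emptyset$. Summing Lemma 2(a) over the patterns gives

$$K(w)\le s^pN(X_S)+b\le s^pN(X).$$

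Statement (II) follows in the same way from Lemma 2(b) and $b\le L$, after uniting the exceptional sets over all patterns and all $S$. ∎

**Proof of (III) of Theorem 1.** Each solution of (6) gives a solution $(v,\zeta)\in\mathbb C^{2p}$ of

$$\zeta_i^2=v_i^2+\gamma^2,\qquad 2\lambda_1v_i+\lambda_2\frac{v_i}{\zeta_i}=\sum_{l\in S}\frac{c_lx^l_i}{v\cdot x^l},$$

with nonzero denominators. If there were infinitely many, we could choose a sequence with $\|v\|\to\infty$ and $v/\|v\|\to u$.

Multiply the second equation by $\bar u_i$ and sum over $i$. Each term on the right vanishes or tends to zero. The quotient $v_i/\zeta_i$ stays bounded whenever $u_i\ne0$. So $\bar u\cdot v$ stays bounded, which contradicts $\bar u\cdot v/\|v\|\to1$.

Bézout's bound now gives at most $2^p(L+2)^p$ solutions, and Lemma 1 applies. ∎

**Proof of (IV) and (V) of Theorem 1.** If all $c_l\ge0$, then $\Phi$ is strictly convex on each chamber of $X_S$. Each chamber thus contains at most one solution of (6), and Lemma 1 gives (IV).

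For (V), take all $c_l=1$ in (5). On each chamber, $\Phi$ is strictly convex and tends to $+\infty$ at the boundary and at infinity, so it has a unique minimizer. Choose $w_1,\dots,w_n$ among these minimizers so that every pair of opposite chambers is represented. Apply Lemma 3 with $\theta_l=\prod_j(w_j\cdot x^l)$. By (9), $w$ is a strict local minimum. ∎

### 5.2. Proof of Theorem 2

Choose an open interval $I\subset(0,\infty)$ on which $r'$ equals a polynomial $P$ of degree $D\ge2$. We let $P$ act on vectors coordinatewise. The aim is a rational curve $v(t)$ satisfying an identity

$$P(v(t))=\sum_l\frac{c_lx^l}{x^l\cdot v(t)}.\tag{10}$$

Lemmas 4 and 5 produce a curve with certain cancellations at its poles. Lemma 6 shows that these cancellations imply (10). Lemma 7 turns the resulting critical curve into a curve of local minimizers.

Put $m=(2D+2)^2$. Let $z_1,\dots,z_m$ be the Gaussian integers whose real and imaginary parts lie in $\{1,\dots,2D+2\}$, and put $\Pi(z)=\prod_k(z-z_k)$. For $(\alpha,\rho)\in\mathbb C\times\mathbb C^m$ write

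$$U(z)=\alpha+\sum_k\frac{\rho_k}{z-z_k},\qquad U_k(\tau)=U(z_k+\tau).$$

These functions $U$ are exactly the quotients $G/\Pi$ with $\deg G\le m$.

A bar on a series or polynomial conjugates its coefficients. The degree of a Laurent monomial means its total degree. For a Laurent series in $\tau,\sigma$, we use two truncations:

- $[\,\cdot\,]_-$ keeps the terms of negative degree.
- $[\,\cdot\,]_*$ keeps the terms of degree at most zero, except the constant term.

Let $\mathcal A$ be the complex span of $[P(y(\tau))\,y(\sigma)]_*$, where $y$ runs over Laurent series with at most a simple pole. Let $\mathcal B$ be the complex span of the monomials $\tau^a\sigma^b$ with $a\ge-D$, $b\ge-1$ and $a+b<0$. Both spaces have finite dimension.

**Lemma 4.** *Let $A_k$ and $B_k$ be complex linear functionals on $\mathcal A$ and $\mathcal B$, respectively.*

(a) *If $\sum_kA_k[P(U_k(\tau))U_k(\sigma)]_*=0$ for all $U$, then all $A_k=0$.*

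(b) *If $\sum_kB_k[U_k(\tau)^D\,\bar U_k(\sigma)]_-=0$ for all $U$ with $\alpha=0$, then all $B_k=0$.*

**Proof.** (a) The expression $A_k[P(y(\tau))y(\sigma)]_*$ is a polynomial in the coefficients of $y$. Its homogeneous part of degree $e$, where $1\le e\le D+1$, can be written as

$$H_k\big(y(\tau_1)\cdots y(\tau_e)\big).$$

Here $H_k$ is a linear functional on Laurent series in $\tau_1,\dots,\tau_e$ with all exponents at least $-1$. It is invariant under permutations of the variables, and it depends only on the nonconstant terms of degree at most zero. It suffices to prove $H_k=0$ for each $e$ and $k$.

Polarizing the hypothesis gives

$$\sum_kH_k\left(\frac{G(z_k+\tau_1,\dots,z_k+\tau_e)}{\Pi(z_k+\tau_1)\cdots\Pi(z_k+\tau_e)}\right)=0\tag{11}$$

for every polynomial $G(\zeta_1,\dots,\zeta_e)$ of degree at most $m$ in each variable.

Fix $k$. Choose $G$ so that $G/\prod_a\Pi(\zeta_a)=\prod_{a\le j}(\zeta_a-z_k)^{-1}$. This function is regular at the other points $(z_{k'},\dots,z_{k'})$, so (11) gives

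$$H_k\big(1/(\tau_1\cdots\tau_j)\big)=0\qquad(0\le j\le e).\tag{12}$$

Suppose $H_k\ne0$. Choose a symmetric homogeneous polynomial $\phi$ of largest degree with $H_k(\phi/(\tau_1\cdots\tau_e))\ne0$. Its degree is at most $e$. By (12), we may subtract a multiple of the elementary symmetric polynomial of that degree and assume that $\phi$ vanishes on the diagonal $\tau_1=\dots=\tau_e$. On the diagonal its partial derivatives are equal and sum to zero. Hence $\phi$ vanishes there to second order.

Divide the $m-1$ points other than $z_k$ into $e$ blocks, each with at least $e$ points. Let $\Pi_a$ be the monic polynomial whose roots are the points of all blocks except the $a$-th. Put

$$G=\phi(\zeta_1-z_k,\dots,\zeta_e-z_k)\prod_{a=1}^e\Pi_a(\zeta_a).$$

Its degree in each variable is at most $m-1$.

For $k'\ne k$, the polynomial $G$ vanishes at $(z_{k'},\dots,z_{k'})$ to order at least $2+(e-1)$. The corresponding quotient in (11) has only terms of positive degree and contributes nothing. By the maximality of $\deg\phi$, the $k$-th term of (11) is a nonzero multiple of $H_k(\phi/(\tau_1\cdots\tau_e))$. This is a contradiction.

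(b) In a polynomial identity, $\rho$ and $\bar\rho$ may be treated as independent variables. Polarization then shows that

$$\sum_kB_k\left[\frac{G(z_k+\tau,\bar z_k+\sigma)}{\Pi(z_k+\tau)^D\,\bar\Pi(\bar z_k+\sigma)}\right]_-=0$$

for every polynomial $G(z,z')$ of total degree at most $m-1$. The $k$-th bracket corresponds bijectively to the Taylor polynomial of order $D$ of $G$ at $(z_k,\bar z_k)$.

In the coordinates $(z+z')/2$ and $(z-z')/(2\mathrm i)$, these points form a square grid. So some polynomial $\ell_k$ of degree $2(2D+1)$ equals $1$ at the $k$-th point and $0$ at the others. Take $G=\ell_k^{D+1}G_1$ with $\deg G_1\le D$. Then

$$\deg G\le(2D+2)(2D+1)+D\le m-1.$$

All brackets except the $k$-th vanish, and the $k$-th ranges over all of $\mathcal B$. Hence $B_k=0$. ∎

For $h>0$ put $t_k=z_k+\mathrm ih$, $Q_k(t)=(t-t_k)(t-\bar t_k)$ and $Q=\prod_kQ_k$. The functions

$$u(t)=\alpha+\sum_k\left(\frac{\rho_k}{t-t_k}+\frac{\bar\rho_k}{t-\bar t_k}\right),\qquad\alpha\in\mathbb R,\ \rho\in\mathbb C^m,\tag{13}$$

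form the space $\mathcal F$ of quotients $G/Q$ with $G$ real and $\deg G\le2m$.

**Lemma 5.** *For large $h$ there is a curve $v=(u_1,\dots,u_p)$, with components spanning $\mathcal F$ and with $v(\infty)\in I^p$, such that $\Gamma(t,t')=P(v(t))\cdot v(t')$ satisfies*

$$[\Gamma(t_k+\tau,t_k+\sigma)]_*=0,\qquad[\Gamma(t_k+\tau,\bar t_k+\sigma)]_-=0\qquad(1\le k\le m).\tag{14}$$

**Proof.** Put $\Omega=I\times\mathbb C^m$ and $\mathcal T=(\mathcal A\oplus\mathcal B)^m$. For $(\alpha,\rho)\in\Omega$, let $y_k(\tau)=u(t_k+\tau)$, with $u$ as in (13). Then $u(\bar t_k+\sigma)=\bar y_k(\sigma)$. Define

$$T_h(\alpha,\rho)=\Big([P(y_k(\tau))y_k(\sigma)]_*,\ [P(y_k(\tau))\bar y_k(\sigma)]_-\Big)_{k=1}^m\in\mathcal T.$$

Condition (14) says that the values of $T_h$ at the components of $v$ add up to zero.

As $h\to\infty$, each coefficient of $y_k$ tends to the corresponding coefficient of $U_k$. Thus $T_h$ converges pointwise to the map $T_\infty$ defined with $U_k$ in place of $y_k$.

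We claim that no nonzero real linear functional is nonnegative on $T_\infty(\Omega)$. Write a nonnegative one as $\operatorname{Re}\sum_k(A_k+B_k)$, and fix $\alpha\in I$. Composing with $T_\infty$ gives a nonnegative polynomial in $(\rho,\bar\rho)$ of degree at most $D+1$. Its homogeneous part of degree $D+1$ is also nonnegative.

Under $\rho\mapsto e^{\mathrm i\vartheta}\rho$, that part becomes a trigonometric polynomial in $\vartheta$. The $A_k$ contribute the frequencies $\pm(D+1)$, and the $B_k$ contribute $\pm(D-1)$. **Since $D\ge2$, none of these frequencies is zero.** The trigonometric polynomial is therefore nonnegative with mean zero, so it vanishes. Its coefficient of frequency $D-1$ is a nonzero multiple of the sum in Lemma 4(b). Hence all $B_k=0$.

Now $\sum_kA_k[P(U_k(\tau))U_k(\sigma)]_*$ is a holomorphic polynomial in $\rho$ with nonnegative real part, so it is constant. It vanishes at $\rho=0$. It is therefore zero for all $\alpha\in I$, and hence for all $\alpha\in\mathbb C$. Lemma 4(a) gives $A_k=0$, which proves the claim.

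By the claim, zero is an interior point of the convex hull of finitely many values of $T_\infty$. The same then holds for $T_h$ when $h$ is large. Fix such an $h$, and let $\Sigma$ be the set of finite sums of values of $T_h$. We show that $\Sigma=\mathcal T$.

The set $\Omega$ is connected and $T_h(\Omega)$ lies in no real affine hyperplane. So the images of the derivative of $T_h$ at finitely many points span $\mathcal T$. By the submersion theorem, $\Sigma$ contains a ball with some centre $a$ and radius $\delta>0$. It then contains the ball with centre $Ma$ and radius $M\delta$ for every positive integer $M$.

Write $-a=\sum_jb_jT_h(\omega_j)$ with $b_j\ge0$. For any $a'\in\mathcal T$,

$$a'-\sum_j\lfloor Mb_j\rfloor T_h(\omega_j)=Ma+O(1).$$

The left side lies in $\Sigma$ for large $M$. Hence $a'\in\Sigma$.

Finally, choose $2m+1$ points of $\Omega$ whose functions (13) form a basis of $\mathcal F$. Since $\Sigma=\mathcal T$, we can append finitely many points so that all the values of $T_h$ add up to zero. The corresponding functions are the components of $v$. ∎

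**Lemma 6.** *The curve of Lemma 5 satisfies (10) for finitely many $x^l\in\mathbb R^p$ and $c_l\in\mathbb R$.*

**Proof.** Put $V=Qv$. The map $x\mapsto x\cdot V$ sends $\mathbb R^p$ onto the real polynomials of degree at most $2m$. Let $Z$ be its kernel, and put $Y_x=x/(x\cdot V)$ for $x\notin Z$. We must show that $P(v)/Q$ is a real linear combination of the $Y_x$.

Call a real rational vector function $Y$ *admissible* if it has the following properties.

1. $Y(t)=O(t^{-2m})$ at infinity, and $Y(t)\cdot V(t)$ is constant.
2. Its real poles are simple. Its other poles lie among the $t_k,\bar t_k$ and have order at most $D+1$.
3. The expansions of $Y(t)\cdot V(t')$ at $(t_k,t_k)$ and $(t_k,\bar t_k)$ have no terms of negative degree. At $(t_k,t_k)$, the terms of degree zero have real coefficients.

Admissible functions form a real vector space.

The function $P(v)/Q$ is admissible. Indeed, by (14) and conjugation, $\Gamma(t,t)$ has no poles. It is bounded at infinity, so it is a real constant. This constant is also the constant term of $\Gamma$ at each $(t_k,t_k)$. Property 3 now follows from (14), because

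$$\frac{P(v(t))}{Q(t)}\cdot V(t')=\Gamma(t,t')\,\frac{Q(t')}{Q(t)}.$$

At both points the last quotient is $\sigma/\tau$ times a power series, and at $(t_k,t_k)$ that series has constant term $1$.

*Removing the nonreal poles.* Let an admissible $Y$ have leading term $a\tau^{-e}$ at $t_k$, with $e\ge1$. Let $Z_e$ be the space of real $x$ for which $Q_k^e$ divides $x\cdot V$. Let $\mu(x)$ be the coefficient of $\sigma^e$ in $x\cdot V(t_k+\sigma)$. Property 3 gives

$$a\in Z_e\otimes\mathbb C,\qquad\mu(a)\in\mathbb R.$$

The map $\mu:Z_e\to\mathbb C$ is onto, since $x\cdot V$ can be $Q_k^e$ or $tQ_k^e$.

Consider the nonempty open set of $x\in Z_e$ for which $(x\cdot V)/Q_k^e$ has $2m-2e$ simple real roots. For these $x$, the function $Y_x$ is admissible, its only nonreal poles are $t_k$ and $\bar t_k$, and its leading coefficient at $t_k$ is $x/\mu(x)$.

We claim that $a$ is a real combination of these coefficients. Every real functional on $Z_e\otimes\mathbb C$ has the form $\operatorname{Im}\beta$ with $\beta$ complex linear. If it annihilates all these $x/\mu(x)$, then $\beta\bar\mu=\bar\beta\mu$ as polynomials on $Z_e$. The forms $\mu$ and $\bar\mu$ are not proportional, so $\beta$ is a real multiple of $\mu$. Thus $\operatorname{Im}\beta(a)=0$, which proves the claim.

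Subtracting the corresponding combination of the $Y_x$ lowers the pole order at $t_k$ and $\bar t_k$. After finitely many steps, $Y$ has only simple real poles.

*Removing the real poles.* Let $j\ge1$. A real rational function that has only simple real poles and is $O(t^{-j})$ is a combination of functions $1/G$, with $G$ monic of degree $j$ and with simple real roots. To see this, note that a nonzero such function has at least $j$ poles. Form $G$ from $j$ of them, subtract a multiple of $1/G$ to remove one pole, and repeat.

We now descend through $j=2m,\dots,1$. Suppose that $Y=O(t^{-j})$ and that $Y(t)\cdot V(t')$ has degree at most $j$ in $t'$. Write the coefficient of $t'^j$ as a combination of functions $1/G$, and subtract the same combination of the $Y_x$ with $x\cdot V=G$. This lowers the degree in $t'$. The poles remain simple and real, $Y$ remains $O(t^{-j})$, and $Y(t)\cdot V(t)$ remains constant.

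At the end, $Y(t)\cdot V(t')$ is independent of $t'$, so it equals the constant $Y(t)\cdot V(t)$. This constant is zero because $Y(\infty)=0$. Thus $Y$ is a sum of terms $z/(t-b)$ with $z\in Z$ and $b\in\mathbb R$. Each such term equals $Y_{x+z}-Y_x$, where $x\cdot V=t-b$. ∎

**Lemma 7.** *There are a function $\Phi$ of the form (5) and a smooth embedded arc $v(t)$ in $I^p$, with no two points proportional, along which all $x^l\cdot v(t)$ are nonzero and*

$$\nabla\Phi=0,\qquad\nabla^2\Phi\succeq0,\qquad\ker\nabla^2\Phi=\mathbb R\,v'(t).$$

**Proof.** Choose a large $t_*>1$ with $v(t_*)\in I^p$ and with all denominators in (10) nonzero. Let $\Phi_0$ be the function (5) given by Lemma 6. Then $\nabla\Phi_0(v(t))=0$ for $t$ near $t_*$.

Choose $y_a\in\mathbb R^p$ with $y_a\cdot V(t)=t^a$ for $0\le a\le2m$, and define linear forms $\xi_a(v)=y_a\cdot v$. On the curve $\xi_1/\xi_0=t$. So the curve is embedded and no two of its points are proportional.

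Consider the $p-2$ functions

$$\phi_a=\frac{\xi_{a-1}\xi_{a+1}-\xi_a^2}{\xi_a(\xi_{a+1}-\xi_{a-1})}\quad(1\le a<2m),\qquad\phi_z=\frac{z\cdot v}{\xi_0},$$

where $z$ runs over a basis of $Z$. They are homogeneous of degree zero and vanish on the curve. At $v(t_*)$ their differentials are triangular in the coordinates $\xi_a$ and $z\cdot v$, and hence independent. The common kernel of the differentials is therefore spanned by $v(t_*)$ and $v'(t_*)$.

Each $1\pm\phi$ is a quotient of products of linear forms that are nonzero at $v(t_*)$. This is clear for $\phi_z$, and

$$1\pm\phi_a=\frac{(\xi_{a+1}\mp\xi_a)(\xi_a\pm\xi_{a-1})}{\xi_a(\xi_{a+1}-\xi_{a-1})}.$$

This identity is the classical pencil of conics through four points. Such pencils are a known source of non-isolated critical points [10].

It follows that

$$\Phi=\Phi_0-M\sum_\phi\log(1-\phi^2)$$

again has the form (5), and its gradient vanishes on the arc. The added term has Hessian $2M\sum_\phi\nabla\phi\,\nabla\phi^T$ there.

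Choose a linear hyperplane $\mathcal H$ that contains $v(t_*)$ but not $v'(t_*)$. On $\mathcal H$, the added Hessian at $v(t_*)$ is positive semidefinite with kernel $\mathbb Rv(t_*)$. For the coefficients of $\Phi_0$, equation (10) gives $\sum_lc_l=v\cdot P(v)$. So at $v=v(t_*)$,

$$v^T\nabla^2\Phi_0\,v=\sum_i\big(r''(v_i)v_i^2+r'(v_i)v_i\big)>0.$$

Hence, for large $M$, the Hessian of $\Phi$ is positive definite on $\mathcal H$ at $v(t_*)$, and also along a short arc. Differentiating $\nabla\Phi(v(t))=0$ shows that it annihilates $v'(t)$. This proves the lemma. ∎

**Proof of (I) and (II) of Theorem 2.** Parametrize a closed subarc from Lemma 7 by $[0,1]$. Rescaling an input changes $\Phi$ only by a constant. We may therefore assume that $x^l\cdot v(t)>0$ and that

$$\psi(t)=\big(\log(x^l\cdot v(t))\big)_l\qquad\text{satisfies}\qquad\int_0^1\psi(t)\,dt=0.$$

Take the training set of Lemma 3 with all $\theta_l=1$. It does not depend on $n$.

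For each large $n$ we need distinct parameters $a_1,\dots,a_n$ with $\sum_j\psi(a_j)=0$. This is an averaging set in the sense of Seymour and Zaslavsky [13]. We give a direct argument that also yields regularity.

Let $\mathcal E$ be the span of the vectors $\psi'(t)$. It contains $\psi([0,1])$, because $\psi$ has mean zero. For small $\beta\in\mathcal E$, the map

$$\chi_\beta(t)=t+t(1-t)\,\beta\cdot\psi'(t)$$

is an increasing diffeomorphism of $[0,1]$. Define maps with values in $\mathcal E$ by

$$F_n(\beta)=\frac1n\sum_{j=1}^n\psi\Big(\chi_\beta\big(\tfrac j{n+1}\big)\Big),\qquad F(\beta)=\int_0^1\psi(\chi_\beta(t))\,dt.$$

Then $F_n\to F$ in $C^1$ near zero. Also $F(0)=0$, and $F'(0)=\int_0^1t(1-t)\,\psi'\psi'^T\,dt$ is invertible on $\mathcal E$. So for every large $n$, the map $F_n$ has a small zero $\beta_n$ at which its derivative is invertible.

The numbers $a_j=\chi_{\beta_n}(j/(n+1))$ are distinct and lie in $(0,1)$. They satisfy $\sum_j\psi(a_j)=0$, and the vectors $\psi'(a_j)$ span $\mathcal E$. Put $w^*=(v(a_1),\dots,v(a_n))$. Near $w^*$, the set

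$$\mathcal N=\Big\{(v(b_1),\dots,v(b_n)):\ \sum_j\psi(b_j)=0\Big\}$$

is a manifold of dimension $n-\dim\mathcal E\ge n-L$, and its points have no proportional units.

On $\mathcal N$ all $\Theta^l$ equal $1$. By (9) and Lemma 7, every point of $\mathcal N$ is stationary and has a positive semidefinite Hessian. The kernel of this Hessian consists of the vectors $(\epsilon_jv'(b_j))_j$ with $\sum_j\epsilon_j\psi'(b_j)=0$. This is exactly the tangent space of $\mathcal N$.

The function $E$ is $C^2$ near $w^*$. Taylor's formula in the normal directions therefore gives constants $C_1,C_2>0$ such that, near $w^*$ and with $\delta=\operatorname{dist}(w,\mathcal N)$,

$$C_1\delta^2\le E(w)-E(w^*)\le C_2\delta^2,\qquad\|\nabla E(w)\|\ge C_1\delta.\tag{15}$$

This proves (I) and (II). ∎

**Proof of (III) of Theorem 2.** We use the standard argument based on Polyak's inequality [14]. Take a small closed ball of radius $2\varepsilon$ about $w^*$ on which (15) holds and $\nabla E$ has a Lipschitz constant $C$. By (15), there is $\kappa>0$ with

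$$\|\nabla E\|\ge\kappa\sqrt{E-E(w^*)}$$

on this ball. Let $\eta\le1/C$ and $e_\nu=E(w^\nu)-E(w^*)$.

If $\|w^\nu-w^*\|\le\varepsilon$, then $w^{\nu+1}$ lies in the ball and

$$e_\nu-e_{\nu+1}\ge\tfrac12\|\nabla E(w^\nu)\|\,\|w^{\nu+1}-w^\nu\|.$$

Consequently,

$$\|w^{\nu+1}-w^\nu\|\le\frac4\kappa\big(\sqrt{e_\nu}-\sqrt{e_{\nu+1}}\big).$$

Suppose that $\|w^0-w^*\|+4\sqrt{e_0}/\kappa<\varepsilon$. By induction, the iterates stay within $\varepsilon$ of $w^*$ and their steps have finite total length. They converge to a stationary point, which lies on $\mathcal N$ by (15). ∎

## 6. Conclusions

Weight decay and the elastic net force the summing units of a wide PSNN to merge into a number of groups bounded in terms of the inputs alone. Among convex piecewise polynomial smoothings, exactly the piecewise quadratic ones preserve this property on every training set. The quartic smoothing of BGSENR preserves it for almost all inputs, but on a suitable training set it has local minima with no merging at all. The smoothing $\sqrt{t^2+\gamma^2}$ has bounded first and second derivatives and preserves the property without exception.

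The training set in Theorem 2 is necessarily special, and we have not estimated its size or dimension. The minima constructed there are local. The smallest dimension in which merging can fail, and the corresponding question for global minima, are not settled here.
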